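\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\etal}{\textit{et al}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pn}{\mathbb{P}_n}

\title{A short proof of the variance formula for covariate adjusted means in randomised trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean outcome under a treatment can be estimated from a randomised trial by fitting a regression model and averaging its predictions over all patients. Bartlett showed that the delta method variance of this average, which holds the covariates fixed, is too small by the variance of the predictions divided by the sample size. We give a short, self-contained proof for general estimating equations, including negative binomial regression and stratified randomisation. It rests on two observations. Any combination of the estimating equations can be added to the estimator without changing it, and a stratified trial becomes a simply randomised one when a vanishing fraction of its patients is reallocated. The only limit theorems used are the law of large numbers and the central limit theorem for i.i.d.\ real random variables. Bartlett's results on consistency, efficiency and robust estimation then take a few lines each.
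\end{abstract}

\section{Introduction}
When a trial is analysed by regression on treatment and baseline covariates, it is natural to report adjusted means alongside the treatment effect. One predicts each patient's outcome under a chosen treatment and averages the predictions. The result varies from trial to trial for two reasons: the fitted coefficients change, and so do the patients over whom the average is taken.

Qu and Luo \cite{QuLuo} gave a delta method variance estimator which allows for the first of these. Bartlett \cite{Bartlett} derived the variance allowing for both. His main result is that the two contributions simply add when the model is correct, or when it is a generalised linear model (GLM) or negative binomial regression with the correct mean. He also argued that for a correct model the formula survives stratified randomisation. Related corrections are known for survey data \cite{Graubard} and in econometrics \cite{Terza}.

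Bartlett's proof applies the two step estimation theorem of Newey and McFadden \cite[Theorem 6.1]{Newey} and then examines a covariance term. Negative binomial regression needs a separate calculation, based on a block diagonality property taken from \cite{Cameron}. Zhang \etal\ \cite{ZhangX} obtain the decomposition for canonical GLMs from stacked estimating equations. Liu and Xi \cite{LiuXi} motivate it by the law of total variance, which is quicker but does not prove the limit theorem (see Section \ref{sec:var}).

For stratified randomisation, Bartlett shows that different patients' estimating functions are uncorrelated, which does not by itself give a normal limit. For two arm trials this is supplied by Wang \etal\ \cite{Wang}, who extend lemmas of Bugni \etal\ \cite{Bugni} that rest on empirical process theory. Ye \etal\ \cite{Ye} treat linearly adjusted estimators by joining a conditional central limit theorem to an unconditional one. Bannick \etal\ \cite{Bannick} treat augmented estimators under a Donsker condition or with cross-fitting.

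The proof given here uses none of these results. We add to the estimator the combination of estimating equations that cancels its mean derivative, after which the formula is Pythagoras' theorem. Stratified randomisation is then reduced to simple randomisation by moving $O_p(\sqrt n)$ patients between arms. Both devices have classical sources. The first is Neyman's orthogonalisation \cite{Neyman}, used as in Randles' work on estimated parameters \cite{Randles}. The second adapts H\'ajek's coupling of simple random sampling with Bernoulli sampling \cite{Hajek}.

In Section \ref{sec:crude} we set out notation and the unadjusted estimator. Section \ref{sec:adj} states the main theorem, with the accompanying results on consistency and efficiency. We turn to the robust estimator in Section \ref{sec:robust} and to stratified randomisation in Section \ref{sec:strat}, and Section \ref{sec:disc} is a discussion. Proofs are in the appendices; those of the main results are Appendices \ref{app:var} and \ref{app:strat}.

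\section{Marginal mean estimation without covariates}
\label{sec:crude}
A patient's record is $O=(X,Z,T,Y)$, consisting of baseline covariates, treatment, follow-up time and outcome. We take $T\equiv1$ unless $Y$ counts events over a follow-up period of varying length. There are finitely many treatments, with $P(Z=k)=\pi_k>0$, and $Z$ is independent of $X$. Until Section \ref{sec:strat} the records $O_1,\dots,O_n$ are i.i.d. We write $\Pn g=n^{-1}\sum_i g(O_i)$, and convergence of random quantities to constants is in probability.

Fix a treatment $z$, and let $I=1(Z=z)$ and $\tau_z=E(T\mid Z=z)>0$. The target and its crude estimator are
\[
\mu(z)=\frac{E(Y\mid Z=z)}{\tau_z},\qquad \hat\mu_1(z)=\frac{\Pn(IY)}{\Pn(IT)}.
\]
Thus $\mu(z)$ is the population mean, or event rate, under treatment $z$. In statements involving $\hat\mu_1(z)$ we assume $E(Y^2+T^2)<\infty$. Since $\hat\mu_1(z)-\mu(z)=\Pn[I\{Y-\mu(z)T\}]/\Pn(IT)$, we then have
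\begin{equation}
\hat\mu_1(z)-\mu(z)=\Pn\phi_1+o_p(n^{-1/2}),\qquad \phi_1=\frac{I\{Y-\mu(z)T\}}{\pi_z\tau_z}.
\label{eq:crude}
\end{equation}

\section{Marginal mean estimation with baseline adjustment}
\label{sec:adj}

\subsection{The outcome model and its estimation}
The outcome model proposes $Th(X,Z,\beta)$ as the mean of $Y$ given $(X,Z,T)$. It may be wrong, and it may involve further parameters $\eta$, such as a dispersion. Put $\theta=(\beta,\eta)$. With probability tending to one, the estimate $\hat\theta$ solves
\[
\Pn m(\hat\theta)=0,
\]
where $m(\theta)=m(O,\theta)$ has as many components as $\theta$. Let $h_z(\theta)=h(X,z,\beta)$ be the prediction under treatment $z$.

We write $\tilde\theta=(\tilde\beta,\tilde\eta)$ for the limit of $\hat\theta$. A dot denotes $\partial/\partial\theta^\top$, and a function whose argument is omitted is evaluated at $\tilde\theta$. Call $g(\theta)=g(O,\theta)$ \emph{regular} if $E|g|^2<\infty$ and, on a ball centred at $\tilde\theta$, $g$ is continuously differentiable with $|\dot g(\theta)|\le L(O)$ for some integrable $L$. Throughout we assume:
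\begin{itemize}
\item[(R)] $\hat\theta\to\tilde\theta$; the functions $m$ and $h_z$ are regular; $Em=0$; and $M=E\dot m$ is invertible.
\end{itemize}
These are the regularity conditions behind the theorem of Newey and McFadden that Bartlett applies.

\subsection{The estimator of $\mu(z)$}
The adjusted estimator and its population counterpart are
\[
\hat\mu_2(z)=\Pn h_z(\hat\theta),\qquad \tilde\mu=Eh_z .
\]
Let $G=E\dot h_z$. As $h_z$ does not involve $\eta$, this row vector has the form $(G_\beta,0)$.

\subsection{Consistency}
Theorem \ref{thm:main} below gives $\hat\mu_2(z)\to\tilde\mu$, so the estimator is consistent exactly when $\tilde\mu=\mu(z)$.

\begin{proposition}
\label{prop:cons}
Let $T$ be independent of $X$ given $Z$, as it is when $T\equiv1$. Then $\tilde\mu=\mu(z)$ if $E(Y\mid X,Z,T)=Th(X,Z,\tilde\beta)$, or if $I\{Y-Th(X,Z,\beta)\}$ is a fixed linear combination of the components of $m(\theta)$.
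\end{proposition}

The second condition holds, however wrong the model, for canonical GLMs with an intercept and treatment indicators, including Poisson regression with offset $\log T$. This robustness of canonical GLMs was established in \cite{Rosenblum}; the version with an offset is in \cite{Bartlett}.

\subsection{Variance}
\label{sec:var}
Define
\[
a=-GM^{-1},\qquad u=h_z-\tilde\mu,\qquad r=am .
\]
Their sample versions are $\hat a=-\hat G\hat M^{-1}$, $\hat u_i=h(X_i,z,\hat\beta)-\hat\mu_2(z)$ and $\hat r_i=\hat a\,m(O_i,\hat\theta)$, where $\hat G=(\hat G_\beta,0)=\Pn\dot h_z(\hat\theta)$ and $\hat M=\Pn\dot m(\hat\theta)$. Let $\Sigma_\beta$ be the $\beta$ block of $M^{-1}E(mm^\top)M^{-\top}$, so that $\Sigma_\beta/n$ is the usual large sample variance of $\hat\beta$. Qu and Luo's estimator and Bartlett's adjustment to it are
\[
\hat V_{QL}=\hat G_\beta\,\widehat{\Var}(\hat\beta)\,\hat G_\beta^\top,\qquad
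\hat A=n^{-2}\sum_{i=1}^n\hat u_i^2 .
\]
Here $\widehat{\Var}(\hat\beta)$ is the sandwich estimator, for which $\hat V_{QL}=n^{-2}\sum_i\hat r_i^2$, or any other estimator satisfying $n\widehat{\Var}(\hat\beta)\to\Sigma_\beta$.

The additive formula holds under either of two conditions.
\begin{itemize}
\item[(C1)] $E(m\mid X,Z)=0$.
\item[(C2)] $E(Y\mid X,Z,T)=Th(X,Z,\tilde\beta)$, and the $\dim\beta$ estimating functions for $\beta$ have the form
\[
m_\beta(\theta)=w(X,Z,T,\theta)\{Y-Th(X,Z,\beta)\}
\]
with $w$ differentiable in $\theta$. The estimating functions for $\eta$ are unrestricted.
\end{itemize}
Condition (C1) covers correctly specified likelihood and conditional mean models. Condition (C2) covers GLMs and negative binomial regression with the correct mean, whatever the true variance. In the negative binomial case $w=(\partial h/\partial\beta)/\{h(1+\eta Th)\}$.

\begin{theorem}[Bartlett]
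\label{thm:main}
\begin{itemize}
\item[]
\item[(i)] Whether or not the model is correct, $\sqrt n\{\hat\mu_2(z)-\tilde\mu\}$ converges in distribution to $N(0,\sigma^2)$, where $\sigma^2=E(u+r)^2$. Moreover $n^{-1}\sum_i(\hat u_i+\hat r_i)^2\to\sigma^2$.
\item[(ii)] Under (C1) or (C2),
\begin{equation}
\sigma^2=\Var\{h(X,z,\tilde\beta)\}+G_\beta\Sigma_\beta G_\beta^\top ,
\label{eq:main}
\end{equation}
and $n\hat A$ and $n\hat V_{QL}$ converge to the first and second terms respectively.
\end{itemize}
\end{theorem}

To first order, therefore, $\hat V_{QL}$ is too small by $n^{-1}\Var\{h(X,z,\tilde\beta)\}$, and $\hat V_{QL}+\hat A$ is valid. The proof is in Appendix \ref{app:var}.

Equation \eqref{eq:main} resembles the law of total variance for $\hat\mu_2(z)$ given the covariates and treatments. It cannot be obtained by passing to the limit in that identity, because the estimator's variance may be infinite. For example, let $X$ be zero with probability $1/2$ and otherwise uniform on $(0,1)$. Let $Y$ be $X$ plus independent standard normal noise, and fit a least squares line in each of two arms. Then (R) and (C1) hold. For $n\ge4$, consider the event that only patients 1 and 2 receive $z$, that $X_1=0<X_2$, and that all other $X_i$ exceed $1/2$. On this event $\hat\mu_2(z)=Y_1+(Y_2-Y_1)\bar X/X_2$ with $\bar X\ge1/4$. Its conditional variance is at least $1/(16X_2^2)$, which is not integrable, so $E\{\hat\mu_2(z)^2\}=\infty$ for every $n\ge4$.

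The same decomposition gives the gain from adjustment. The next result makes explicit the comparison sketched in \cite{Bartlett}; see also Tan \cite{Tan}.

\begin{proposition}
\label{prop:eff}
Let $T\equiv1$, and let $m$ be the score of a correctly specified parametric model. Assume the identities given by differentiating under the integral sign: $E(m\mid X,Z)=0$, $E(mm^\top)=-M$ and $E(Ym^\top\mid X,Z)=\dot h(X,Z,\tilde\beta)$. Put $e=I(Y-h_z)/\pi_z$. Then $u+r$ is the orthogonal projection of $\phi_1$ onto the span of the components of $m$ and the square integrable mean zero functions of $X$, and
\[
E\phi_1^2-\sigma^2=E(e-r)^2+(\pi_z^{-1}-1)\Var(h_z)\ \ge\ 0 .
\]
\end{proposition}

This span is the tangent space when the law of $X$ is unrestricted, so the projection statement is Bartlett's assertion that $\hat\mu_2(z)$ is semiparametric efficient.

\section{Robust estimation with baseline adjustment}
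\label{sec:robust}
Following Zhang \etal\ \cite{ZhangM}, Bartlett also considers
\[
\hat\mu_3(z)=\hat\mu_1(z)-\hat\pi_z^{-1}\Pn\{(I-\hat\pi_z)h_z(\hat\theta)\},\qquad \hat\pi_z=\Pn I .
\]

\begin{proposition}
\label{prop:robust}
Whether or not the model is correct, $\sqrt n\{\hat\mu_3(z)-\mu(z)\}$ converges in distribution to $N(0,E\phi_3^2)$, where $\phi_3=\phi_1-(I/\pi_z-1)u$. With $\hat\tau_z=\Pn(IT)/\hat\pi_z$, the limiting variance is consistently estimated by
\[
n^{-1}\sum_{i=1}^n\left[\frac{I_i\{Y_i-\hat\mu_3(z)T_i\}}{\hat\pi_z\hat\tau_z}-\Big(\frac{I_i}{\hat\pi_z}-1\Big)\hat u_i\right]^2 .
\]
\end{proposition}

The factor $T_i$ is needed when follow-up varies. It is missing from the corresponding formula in the arXiv version of \cite{Bartlett}.

\section{Stratified randomisation}
\label{sec:strat}
Let $W_i$ consist of $X_i$ together with patient $i$'s potential values of $(T,Y)$ under every treatment, so that $W_i$ and $Z_i$ determine $O_i$. The $W_i$ are i.i.d. The stratum $S_i$ is a function of $X_i$ taking finitely many values, each with positive probability. Let $n_s$ be the size of stratum $s$, and $n_{sk}$ the number of its patients given treatment $k$. We assume:
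\begin{itemize}
\item[(S)] $(Z_1,\dots,Z_n)$ is independent of $(W_1,\dots,W_n)$ given $(S_1,\dots,S_n)$, and $n_{sk}-\pi_kn_s=O_p(\sqrt n)$ for all $s$ and $k$.
\end{itemize}
Permuted blocks, with or without strata, satisfy (S), since the imbalance is at most the block length. Other schemes satisfying it are discussed in \cite{Bannick}. The symbol $E$ continues to refer to a single record under simple randomisation, and (R) remains in force.

\begin{theorem}
\label{thm:strat}
Under (S) and either (C1) or (C2), all the conclusions of Theorem \ref{thm:main} hold, with the same $\sigma^2$.
\end{theorem}

The proof is in Appendix \ref{app:strat}.

\section{Discussion}
\label{sec:disc}
The variance formula, and the results surrounding it, are due to the authors cited above. Our contribution is the proof. Under simple randomisation it reorganises the textbook Taylor argument around a single scalar average. This removes the joint limit theorem for $(\hat\mu_2(z),\hat\theta)$, the partitioned matrix inverse and the quoted block diagonality. GLMs and negative binomial regression become one case.

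The larger saving comes under stratified randomisation, where no limit theorem for dependent data, conditional or otherwise, is needed. The coupling also shows why the design drops out of the variance. Reallocating a patient leaves $u$ as it was and exchanges one mean zero value of $r$ for another, and there are too few such exchanges to matter.

The proofs of Theorems \ref{thm:main} and \ref{thm:strat} use only that $h_z$ is a regular function of $(X,\beta)$. They therefore apply unchanged to a contrast $h_z-h_{z'}$, such as the risk difference studied in \cite{LiuXi}.

\appendix

\section{Asymptotic theory for $\hat\mu_2(z)$}

\subsection{Consistency}
\begin{proof}[Proof of Proposition \ref{prop:cons}]
The independence assumptions make $X$ independent of $(Z,T)$, so
\[
E\{I(Y-Th_z)\}=\pi_z\tau_z\{\mu(z)-\tilde\mu\}.
\]
The left side vanishes in the first case by conditioning on $(X,Z,T)$, and in the second because $Em=0$.
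\end{proof}

\subsection{Variance}
\label{app:var}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\Delta=\hat\theta-\tilde\theta$.

\medskip\noindent
\emph{Step 1: Taylor expansion.} This step is standard (compare \cite[Lemma 4.3]{Newey}). For regular $g$, let $\omega_\delta=\sup_{|\theta-\tilde\theta|\le\delta}|\dot g(\theta)-\dot g|$. If $|\Delta|\le\delta$, then $|\Pn\dot g(\theta)-\Pn\dot g|\le\Pn\omega_\delta$ on the segment from $\tilde\theta$ to $\hat\theta$. Now $\Pn\omega_\delta\to E\omega_\delta$, and $E\omega_\delta\downarrow0$ as $\delta\downarrow0$ by dominated convergence. Hence $\Pn\dot g(\theta)\to E\dot g$ uniformly on the segment, and integrating along it gives
\begin{equation}
\Pn g(\hat\theta)=\Pn g+(E\dot g)\Delta+o_p(|\Delta|).
\label{eq:taylor}
\end{equation}
For $g=m$ the left side is zero, $\Pn m=O_p(n^{-1/2})$ by Chebyshev's inequality, and $M$ is invertible. So $\Delta=O_p(n^{-1/2})$.

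\medskip\noindent
\emph{Step 2: adding zero.} Take $g(\theta)=h_z(\theta)+a\,m(\theta)$. Then $\Pn g(\hat\theta)=\hat\mu_2(z)$ and $E\dot g=G+aM=0$, so \eqref{eq:taylor} reads
\[
\hat\mu_2(z)-\tilde\mu=\Pn(u+r)+o_p(n^{-1/2}).
\]
The central limit theorem gives the normal limit in (i).

\medskip\noindent
\emph{Step 3: Pythagoras.} We claim that $E(r\mid X,Z)=0$. Under (C1) this is immediate. Under (C2), the derivative $\partial m_\beta/\partial\eta^\top$ at $\tilde\theta$ is a function of $(X,Z,T)$ times the residual, so it has mean zero. The $\dim\beta$ rows of $M$ belonging to $m_\beta$ thus have the form $(*,0)$. Being linearly independent, they span all such vectors, including $G$. The solution $a$ of $aM=-G$ therefore weights only $m_\beta$, which has conditional mean zero. This proves the claim.

Since $u$ is a function of $X$, it follows that $E(ur)=0$. Hence
\[
\sigma^2=Eu^2+Er^2=\Var(h_z)+G_\beta\Sigma_\beta G_\beta^\top .
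\]

\noindent
\emph{Step 4: the variance estimators.} Step 1 gives $\hat G\to G$ and $\hat M\to M$, so $\hat a\to a$. For regular $g$ and any $c>0$, the mean value inequality gives, with probability tending to one,
\[
\Pn|g(\hat\theta)-g|^2\le|\Delta|^2\,\Pn L^2\le n|\Delta|^2\Big(c^2/n+[\Pn\{L\,1(L>c)\}]^2\Big).
\]
Letting $n\to\infty$ and then $c\to\infty$ shows that the left side is $o_p(1)$. By the Cauchy--Schwarz inequality, $\Pn\{g(\hat\theta)g(\hat\theta)^\top\}\to E(gg^\top)$. Apply this to $g=(1,h_z,m^\top)^\top$. The sample means of $\hat u_i^2$, $\hat r_i^2$ and $(\hat u_i+\hat r_i)^2$ are quadratic forms in this matrix with convergent coefficients, so they tend to $Eu^2$, $Er^2$ and $E(u+r)^2$. For a non-sandwich choice of $\widehat{\Var}(\hat\beta)$, the limit of $n\hat V_{QL}$ follows from $\hat G\to G$.
\end{proof}

\subsection{Efficiency relative to $\hat\mu_1(z)$}
\begin{proof}[Proof of Proposition \ref{prop:eff}]
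Here $\tilde\mu=\mu(z)$, so
\[
\phi_1=(u+r)+(e-r)+(I/\pi_z-1)u .
\]
The score identities give $E(em^\top)=E(I\dot h_z)/\pi_z=G$ and $E(rm^\top)=-aM=G$. Thus the second term is orthogonal to $m$. It has mean zero given $(X,Z)$, so it is also orthogonal to all functions of $(X,Z)$. The third term is such a function, and is therefore orthogonal to $m$. It has mean zero given $X$, so it is also orthogonal to all functions of $X$. The first term lies in the stated span, and is consequently the projection. The three terms are mutually orthogonal, and $E(I/\pi_z-1)^2=\pi_z^{-1}-1$ gives the identity.
\end{proof}

\section{Asymptotic theory for $\hat\mu_3(z)$}
\begin{proof}[Proof of Proposition \ref{prop:robust}]
Let $g(\theta)=(I-\pi_z)\{h_z(\theta)-\tilde\mu\}$. Independence of $X$ and $Z$ gives $Eg=0$ and $E\dot g=0$. Using $\Pn(I-\hat\pi_z)=0$, and then \eqref{eq:taylor} and Theorem \ref{thm:main}(i),
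\[
\Pn\{(I-\hat\pi_z)h_z(\hat\theta)\}=\Pn g(\hat\theta)-(\hat\pi_z-\pi_z)\{\hat\mu_2(z)-\tilde\mu\}=\Pn g+o_p(n^{-1/2}).
\]
Together with \eqref{eq:crude} this yields $\hat\mu_3(z)-\mu(z)=\Pn\phi_3+o_p(n^{-1/2})$, and the normal limit follows. The variance estimator is consistent by Step 4, applied to $(1,I,IY,IT,h_z,Ih_z)^\top$.
\end{proof}

\section{Stratified randomisation}
\label{app:strat}
\begin{proof}[Proof of Theorem \ref{thm:strat}]
Appendix \ref{app:var} used the i.i.d.\ assumption only through three facts:
\begin{itemize}
\item[(a)] $\Pn g\to Eg$ for integrable $g$;
\item[(b)] $\Pn m=O_p(n^{-1/2})$;
\item[(c)] $\sqrt n\,\Pn(u+r)$ converges in distribution to $N(0,\sigma^2)$.
\end{itemize}
We transfer these from a simply randomised trial on the same patients.

Draw a simple allocation $Z_1',\dots,Z_n'$ independently of everything else, with counts $n'_{sk}$. Within each stratum, rearrange the $Z_i'$ by a fixed rule so that they agree with the $Z_i$ for as many patients as possible. Call the result $Z_i^*$, and let $O_i^*$ and $\Pn^*$ denote the corresponding records and average. In stratum $s$ we can match $\min(n_{sk},n'_{sk})$ patients on treatment $k$. Both counts are within $O_p(\sqrt n)$ of $\pi_kn_s$, so the number $K$ of patients with $Z_i^*\ne Z_i$ satisfies
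\[
K\le\sum_{s,k}|n_{sk}-n'_{sk}|=O_p(\sqrt n).
\]

Condition on all the $S_i$, $Z_i$ and $Z_i'$. By (S), the $W_i$ are then independent, with laws depending only on their strata. Rearranging treatments within strata therefore does not change the law of an average. Hence $\Pn^*g$ has the same unconditional law as an average of i.i.d.\ records, and (a)--(c) hold for $\Pn^*$. Also, under the same conditioning,
\[
n(\Pn g-\Pn^*g)=\sum_{i:\,Z_i^*\ne Z_i}\{g(O_i)-g(O_i^*)\}
\]
is a sum of $K$ independent terms, each with one of finitely many laws that do not depend on $n$.

If $g$ is integrable, so are these laws, and Markov's inequality makes the sum $O_p(\sqrt n)$. This gives (a) and (b). If $g=u+r$, then $u$ cancels from each term, because the patient's covariates are unchanged. By Step 3, $r$ has mean zero in every stratum under every treatment. The sum thus has conditional mean zero and conditional variance at most a constant times $K$. Chebyshev's inequality makes it $O_p(n^{1/4})=o_p(\sqrt n)$, which gives (c).
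\end{proof}

\end{document}
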